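# Repeatedly nested expectations of unbounded depth by analytic continuation

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized multilevel Monte Carlo estimates a smooth repeatedly nested expectation of fixed depth $D$ at the optimal cost $\mathcal O(\varepsilon^{-2})$, but the hidden constant is at least exponential in $D$. We remove the dependence on $D$ when the functions linking consecutive depths are holomorphic and map the unit ball of an $n$-dimensional normed space into the ball of radius $1-1/\kappa$. Our estimator, $\mathsf{REACH}$, is unbiased and attains error $\varepsilon$ at cost $(n\kappa)^{\mathcal O(\log\kappa)}\varepsilon^{-2}$ for every $D\le\infty$. Truncating the depth gives a bound exponential in $\kappa$. For links that only preserve a half-plane, with no decay of influence, our cost is quasi-polynomial in $D$.

The exponent $\log\kappa$ is optimal. Multistage stochastic quadratic programs with $k$ variables per stage and condition number $\kappa$ have complexity $k^{\Theta(\log\kappa)}\varepsilon^{-2}$ for $\kappa\le k\le2^{\kappa^{1/4}}$. A quantum algorithm needs only $\tilde{\mathcal O}(\kappa^3/\varepsilon)$ simulator calls for the same programs. Hence, once the depth may grow, the quantum speedup for nested expectations can be superpolynomial.

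## 1. Introduction

Monte Carlo averaging estimates an expectation at a cost that does not depend on the state space. The situation is harder when the integrand contains a conditional expectation, whose integrand contains another, and so on. Given a process $(y^{(0)},\dots,y^{(D)})$ and functions $g_0,\dots,g_D$, which we call *links*, the repeatedly nested expectation (RNE) $\gamma_0$ is defined by

$$\gamma_d(y^{(0:d-1)})=\mathbf E\left[g_d\big(y^{(0:d)},\gamma_{d+1}(y^{(0:d)})\big)\,\middle|\,y^{(0:d-1)}\right],\qquad 0\le d\le D,\tag{1}$$

where $g_D$ ignores its last argument (Rainforth et al., 2018). We allow vector and matrix values. In many applications $D$ is a time horizon and is large:

- In linear-quadratic control with random coefficients (Bismut, 1976) and in multistage quadratic programming, (1) is a stochastic Riccati recursion.
- In the recursive utility model of Epstein and Zin (1989), the links have the form $z\mapsto(a+bz^{1/\theta})^\theta$.

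Syed and Wang (2023) constructed an unbiased estimator, $\mathsf{READ}$, with cost $\mathcal O(\varepsilon^{-2})$ for smooth links and fixed $D$. One call of $\mathsf{READ}$ has cost at least exponential in $D$. They asked for assumptions under which large or infinite $D$ can be handled, and suggested truncating the depth when the influence of $\gamma_d$ on $\gamma_0$ decays. If the influence decays like $(1-1/\kappa)^d$, truncation retains about $\kappa\log(1/\varepsilon)$ depths and costs $\varepsilon^{-\Omega(\kappa)}$. The cost is then exponential in the effective depth $\kappa$.

We answer their question for holomorphic links with $\mathsf{REACH}$, a "Recursive Estimator by Analytic Continuation for Holomorphic links." There are three main conclusions.

Firstly, the exponential dependence on depth is avoidable. Suppose the links map the unit ball of $\mathbb C^n$, in any norm, into the ball of radius $1-1/\kappa$. Their Lipschitz constants may be of order $\kappa$. Then $\mathsf{REACH}$ is unbiased, has bounded variance, and has expected cost $(n\kappa)^{\mathcal O(\log\kappa)}$ for all $D\le\infty$ (Theorem 2.2). For links preserving a half-plane, we obtain a cost quasi-polynomial in $D$ without assuming any decay (Theorem 2.4). The process is arbitrary.

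Secondly, these bounds are optimal up to the constant in the exponent, already for Riccati links (Theorem 3.2). This determines the simulation complexity of well-conditioned multistage quadratic programs.

Finally, the same programs have polynomial quantum complexity (Theorem 3.3). At fixed depth the optimal quantum speedup is essentially quadratic (Sun et al., 2026). With growing depth and polynomial dimension, the speedup for these programs is superpolynomial, and Theorem 2.2 shows that it is at most quasi-polynomial.

The method is to multiply every link by a complex parameter and move that parameter from an easy problem to the target. Unbiased estimators on one disc of parameters can be extrapolated to rough estimators on the next disc. A recursive correction then makes them unbiased again. Each step multiplies the cost by a polynomial, and $\mathcal O(\log\kappa)$ steps suffice.

Section 2 presents the algorithm and its guarantees. Section 3 treats quadratic programs, and Section 4 discusses limitations. The longer proofs are in the Appendix.

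### 1.1. Related work

Sun et al. (2026) derandomize $\mathsf{READ}$ and give a quantum algorithm of cost $\varepsilon^{-1}\log^{\mathcal O(D)}(1/\varepsilon)$ for fixed $D$. Şen et al. (2026) develop recursive multilevel estimators for multistage compositional optimization. Polynomial dependence on depth is known for optimal stopping at fixed accuracy (Chen and Goldberg, 2018), and for recursions of the kind produced by time discretization (Beck et al., 2020). These results do not cover general Riccati links.

Our correction uses randomized multilevel Monte Carlo (Rhee and Glynn, 2015; Blanchet and Glynn, 2015) recursively, as $\mathsf{READ}$ does. Linearizing around a rough estimate is the idea behind SmoothCruiser (Grill et al., 2019). Prediction followed by recursive correction also appears in exact local sampling (Liu et al., 2026). We use particle splitting (Kahn and Harris, 1951) and the robust selection of Nemirovski and Yudin (1983).

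Predictor-corrector continuation (Allgower and Georg, 1990) and extrapolation of analytic functions (Demanet and Townsend, 2019) are classical. Barvinok's interpolation method (Barvinok, 2016) also exploits holomorphy in a parameter. It uses a single Taylor expansion, which here would have degree about $\kappa\log(1/\varepsilon)$.

Our lower bound follows the pattern of recursive Fourier sampling (Bernstein and Vazirani, 1997; see also Zhan et al., 2012). It combines theorems of Girish and Servedio (2025) and Gavinsky et al. (2018) with the encoding of circuits as linear systems from Harrow et al. (2009). Quantum algorithms and BQP-completeness for deterministic linear-quadratic problems (Krovi, 2024; Serry and Liu, 2026) concern very large state dimensions. Our separation comes from the randomness of the coefficients and holds in polynomial dimension.

### 1.2. Notations

A *history* is a tuple $v=y^{(0:d-1)}$, possibly empty. It is *complete* if it contains $y^{(D)}$. We write $w=(v,y^{(d)})$ for a random one-step extension, $\mathbf E_v$ for expectation given $v$, and $g_w=g_d(w,\cdot)$. Then (1) reads

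$$\gamma(v)=\mathbf E_v[g_w(\gamma(w))].$$

For complete $w$ the link $g_w$ is constant. We then let $\gamma(w)$ be a fixed admissible point, which every estimator returns at no cost.

Values lie in $\mathbb C^n$ with a norm satisfying $\max_i|z_i|\le\|z\|\le\sum_i|z_i|$. Every norm has this property in an Auerbach basis, and the operator norm has it in terms of matrix entries. The open unit ball is $\mathcal B$. Linear functionals and multilinear maps carry the induced norms, and primes denote complex derivatives.

We write $\|X\|_{L^p}=(\mathbf E\|X\|^p)^{1/p}$. The root-mean-square error (rMSE) is the $L^2$ norm of the error. If every coordinate of $X$ has variance at most $\sigma^2$, the mean of $m$ independent copies satisfies

$$\|\bar X-\mathbf EX\|_{L^2}\le n\sigma/\sqrt m.\tag{2}$$

We write $\nu\sim\mathsf{Geo}$ if $\mathbf P[\nu=j]=p_j:=\frac23\,3^{-j}$ for $j\ge0$. Thus $\mathbf E\nu=1/2$ and $\mathbf E2^\nu=2$. For matrices, $\operatorname{Re}Z=(Z+Z^*)/2$ and $\mathcal H=\{Z\in\mathbb C^{k\times k}:\operatorname{Re}Z\succ0\}$. Logarithms in cost bounds are in base 2, and all implicit constants are absolute.

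### 1.3. Assumptions

As in Syed and Wang (2023), a simulator samples $w$ given any incomplete history $v$. The *cost* is the number of simulator calls. The links are known and jointly measurable. Our algorithms also evaluate links, Jacobians, norms, and nearest points in a given convex set. The expected number of these operations obeys the same bounds as the cost.

Let $\kappa\ge2$. We consider two conditions, each imposed at every history.

**LBH($\kappa$), last-component bounded holomorphic.** Each $g_w$ is holomorphic on $\mathcal B$ and satisfies $\|g_w\|\le1-1/\kappa$ there.

**LPR($\kappa$), last-component positive real part.** Each $g_w$ maps $\mathcal H$ holomorphically into itself, and $\|g_w(I)\|\le\kappa$. Moreover, $\operatorname{Re}\gamma(v)\succeq I/\kappa$ and $\|\gamma(v)\|\le\kappa$.

LBH is the hypothesis of the fixed point theorem of Earle and Hamilton (1970). For example, the sigmoid links in the appendix of Syed and Wang satisfy LBH(2) on the unit disc centered at $1/2$.

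The maps allowed by LPR are closed under sums, composition and matrix inversion. They include $z^\theta$ for $|\theta|\le1$, and the Epstein–Zin links for $a,b>0$ and $|\theta|\ge1$.

## 2. Algorithm, estimator, and theoretical results

### 2.1. Preliminary analysis

We first assume that a rough estimator of $\gamma(v)$, called a *pilot*, is available at every history. Section 2.2 will supply it.

Along a random path $v=w_0,w_1,\dots$, put $J_t=g'_{w_t}(\gamma(w_t))$. For an integer $N\ge\max(n,2)$, call a finite-depth RNE *$N$-stable* if the following hold.

1. A known compact convex set $\mathcal K\subset N\overline{\mathcal B}$ contains every $\gamma(v)$. Each $g_w$ is holomorphic near $\mathcal K$, with $\|g_w\|,\|g_w'\|,\|g_w''\|\le N$ on $\mathcal K$.
2. For every history $v$ and linear functional $\lambda$,
$$\sum_{t\ge0}\mathbf E_v\|\lambda J_1\cdots J_t\|\le N\|\lambda\|.\tag{3}$$

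Set

$$\delta=10^{-5}N^{-6},\qquad p=\frac1{80N^2},\qquad m=\lceil144N^{11}/\delta^2\rceil.$$

Given three vectors, the operation $\mathsf{Sel}$ takes a member of the closest pair and returns a nearest point of $\mathcal K$. Let $L_w(a,z)=g_w(a)+g_w'(a)(z-a)$ be the linearization of $g_w$ at $a$.

**The linear part.** Products of Jacobians can have very large variance, so we represent them by particles. A particle is a pair $(v,\lambda)$ with $\|\lambda\|=1$. It acts as follows, using fresh randomness.

- Sample $w$ given $v$. Apply $\mathsf{Sel}$ to three independent pilots at $w$, and call the result $a$. Leave the *record* $(\lambda,w,a)$.
- Put $\mu=\lambda g_w'(a)$. Create $\lfloor\|\mu\|\rfloor$ or $\lceil\|\mu\|\rceil$ particles $(w,\mu/\|\mu\|)$, with mean number $\|\mu\|$.

For a system started from $(v,\lambda_0)$, backward induction on $v$ gives

$$\lambda_0\gamma(v)=\mathbf E\sum_{(\lambda,w,a)}\lambda\Big\{L_w(a,0)+\big[g_w(\gamma(w))-L_w(a,\gamma(w))\big]\Big\}.\tag{4}$$

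Indeed, the expression in braces is $g_w(\gamma(w))-g_w'(a)\gamma(w)$, and the offspring contribute the missing $\mu\gamma(w)$ in expectation. The identity is exact whatever the pilot.

**The nonlinear part.** We estimate the square bracket in (4) by recursive calls at $w$. Let $a_0=a$. For $j\ge1$, let $a_j$ be $\mathsf{Sel}$ of three means of $2^j$ recursive outputs each. Let $z_j$ be the mean of $2^j$ further outputs, with all calls independent. Define

$$\Delta_j=L_w(a_{j+1},z_j)-L_w(a_j,z_j),\qquad j\ge0.$$

These differences are of second order in the errors. They can therefore be sampled rarely, which keeps the recursion subcritical.

> **Algorithm 1: Recursive correction of a pilot**
>
> **Input:** An incomplete history $v$, the simulator, and a pilot.
>
> For $i=1,\dots,n$, with $\lambda_0(z)=z_i$:
>
> 1. Run $m$ independent particle systems from $(v,\lambda_0)$. In each, sum $\lambda L_w(a,0)$ over the records. Let $A_i$ be the average of the $m$ sums.
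> 2. With probability $1-p$, set $B_i=0$. Otherwise run one more system. For each record, draw $\nu\sim\mathsf{Geo}$ and compute $\Delta_\nu$ by calling Algorithm 1 at $w$. Set $B_i=p^{-1}\sum\lambda\Delta_\nu/p_\nu$.
>
> **Return:** $R=(A_i+B_i)_{i=1}^n$.

**Theorem 2.1.** *Suppose the RNE is $N$-stable, and at every history the pilot has rMSE at most $\delta$ and expected cost at most $C$. Then at every history Algorithm 1 is unbiased, has rMSE at most $\delta$, and has expected cost at most $N^{\mathcal O(1)}(1+C)$.*

### 2.2. Continuation algorithm for general $D$

Assume LBH($\kappa$) and put $\rho=1-1/\kappa$. For complex $|s|<1$, let $\gamma^s$ be the RNE with links $g_w^s=(s/\rho)g_w$. By backward induction, $s\mapsto\gamma^s(v)$ is holomorphic and $\|\gamma^s(v)\|\le|s|$. The target is $s=\rho$.

We reach it through the discs $\mathcal D_j=\{|s-t_j|\le r_j\}$, where

$$t_j=0,\quad r_j=2^{j-2}\quad(-3\le j<0);\qquad t_j=1-(3/4)^j,\quad r_j=\frac{1-t_j}{4}\quad(j\ge0).$$

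They satisfy

$$4r_j\le1-t_j,\qquad\mathcal D_{j+1}\subset\{|s-t_j|\le2r_j\}.\tag{5}$$

Let $j_*$ be the index with $t_{j_*}\le\rho<t_{j_*+1}$. Then $\rho\in\mathcal D_{j_*}$ and $j_*=\mathcal O(\log\kappa)$. Take $N=\max(n,\lceil16\kappa^2\rceil)$, let $\delta$ be as above, and set $q=\lceil\log(4/\delta)\rceil$. Below, $\zeta$ and the $\zeta_i$ are independent and uniform on the unit circle.

> **Algorithm 2: $\mathsf{REACH}(j,s,v)$**
>
> **Input:** An index $-3\le j\le j_*$, a parameter $s\in\mathcal D_j$, and an incomplete history $v$.
>
> **If** $j=-3$: sample $w$ and $\nu\sim\mathsf{Geo}$. Obtain $R_1,\dots,R_\nu$ from independent calls of $\mathsf{REACH}(-3,s,w)$. With $b=1/17$, **return**
> $$\frac{(2b\nu)^\nu}{\nu!\,p_\nu}\,\bar\zeta_1\cdots\bar\zeta_\nu\;g^s_w\Big(\frac1{2b\nu}\sum_{i=1}^\nu\zeta_iR_i\Big).$$
> For $\nu=0$ this means $g_w^s(0)/p_0$.
>
> **Else:** put $t=t_{j-1}$ and $r=r_{j-1}$. Define a pilot at any history $u$ as the mean of $\lceil(32n/\delta^2)^2\rceil$ independent copies of
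> $$X=\mathsf{REACH}(j-1,\,t+r\zeta,\,u)\;\sum_{i=0}^{q-1}\Big(\frac{s-t}{r\zeta}\Big)^i.\tag{6}$$
> **Return** the output of Algorithm 1 at $v$, with this pilot, the links $g^s$, and $\mathcal K=(1-\frac1{2\kappa})\overline{\mathcal B}$.

Expression (6) is a randomized Cauchy integral. Its weights are large and would amplify any bias in the inner estimator. Since that estimator is unbiased, they amplify only noise, which averaging removes. Errors therefore do not accumulate from one disc to the next.

### 2.3. Theoretical guarantees

#### 2.3.1. The LBH case

For $D=\infty$, we define $\gamma$ as the limit of the RNEs truncated at finite depths. Appendix C shows that this limit exists.

**Theorem 2.2.** *Assume LBH($\kappa$), and let $D\le\infty$. For every history $v$, the output $R$ of $\mathsf{REACH}(j_*,\rho,v)$ has the following properties:*

- *$\mathbf ER=\gamma(v)$.*
- *Its expected cost is at most $(n\kappa)^{\mathcal O(\log\kappa)}$.*
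- *$\mathbf E\|R-\gamma(v)\|^2\le1$.*

**Corollary 2.3.** *Under the same assumptions, for $0<\varepsilon\le1$ there is an unbiased estimator of $\gamma_0$ with rMSE at most $\varepsilon$ and expected cost $(n\kappa)^{\mathcal O(\log\kappa)}\varepsilon^{-2}$.*

*Proof.* Average $\lceil n^2/\varepsilon^2\rceil$ independent outputs and apply (2). ∎

Besides permitting extrapolation, holomorphy gives the stability bound (3). A product of $t$ Jacobians may be exponentially large in $t$ on individual paths, yet one Cauchy estimate bounds the whole sum in (3) by $\kappa\|\lambda\|$.

#### 2.3.2. The LPR case

LPR allows the identity link, so the influence of deep levels need not decay.

**Theorem 2.4.** *Assume LPR($\kappa$) with $k\times k$ values and $1\le D<\infty$. At every history there is an unbiased estimator with rMSE at most 1 and expected cost $2^{\mathcal O(\log^2(k\kappa D))}$. Consequently, rMSE $\varepsilon\le1$ costs $2^{\mathcal O(\log^2(k\kappa D))}\varepsilon^{-2}$.*

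For example, suppose a controller in state $x$ chooses $u$ and then observes $w$. It pays $\xi^\top C_w\xi$, where $\xi=(x,u)$, and moves to $F_w\xi$. The matrices of the optimal state-action costs satisfy (1) with

$$g_w(Z)=C_w+F_w^\top\big(Z_{xx}-Z_{xu}Z_{uu}^{-1}Z_{ux}\big)F_w.$$

Schur complements preserve positive real part. Hence LPR($\kappa$) holds if $C_w\succeq I/\kappa$, $\|C_w\|+\|F_w\|^2\le\kappa$, and the optimal cost matrices have norm at most $\kappa$. The coefficients may depend on the entire past.

## 3. Multistage quadratic programs

Let $M_w=\begin{pmatrix}Q_w&B_w^\top\\B_w&P_w\end{pmatrix}$ be real symmetric, with $k\times k$ blocks and $I\preceq M_w\preceq\kappa I$. Given a unit vector $x_{-1}\in\mathbb R^k$, consider

$$\mathsf{OPT}=\min\ \mathbf E\sum_{d=0}^D\begin{pmatrix}x_{d-1}\\x_d\end{pmatrix}^{\!\top}M_{y^{(0:d)}}\begin{pmatrix}x_{d-1}\\x_d\end{pmatrix},\tag{7}$$

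where $x_d\in\mathbb R^k$ is a function of $y^{(0:d)}$. Dynamic programming gives $\mathsf{OPT}=x_{-1}^\top\gamma_0x_{-1}$ for the Riccati links

$$g_w(Z)=Q_w-B_w^\top(P_w+Z)^{-1}B_w,$$

with $Z=0$ at depth $D$. We write $|\cdot|$ for the Euclidean norm and take $0<\varepsilon\le1/4$.

### 3.1. Upper bound

**Corollary 3.1.** *For every $D$, $\mathsf{OPT}$ has an unbiased estimator with rMSE at most $\varepsilon$ and expected cost $(k\kappa)^{\mathcal O(\log\kappa)}\varepsilon^{-2}$. A randomized policy with objective at most $(1+\varepsilon)\mathsf{OPT}$ can be run with $(k\kappa)^{\mathcal O(\log\kappa)}\varepsilon^{-1}$ expected simulator calls per decision.*

*Proof.* Let $\operatorname{Re}Z\succeq0$ and $u=-(P_w+Z)^{-1}B_wx$. Then

$$x^*g_w(Z)x=(x,u)^*M_w(x,u)+u^*Zu,$$

so $\operatorname{Re}g_w(Z)\succeq I$. Also $\|g_w(Z)\|\le2\kappa^2$. By Lemma A.2, an affine change of variable with scale $4\kappa^4$ gives LBH($8\kappa^4$). Corollary 2.3 proves the first claim.

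For the policy, estimate $\gamma=\gamma(w)$ afresh at each visited history. Let $\hat\gamma$ be a real positive semidefinite matrix nearest to the estimate. This at most doubles the error, so the stated cost suffices for $\mathbf E\|\hat\gamma-\gamma\|^2\le\varepsilon/(2\kappa^2)$. Choose $x_d=-(P_w+\hat\gamma)^{-1}B_wx_{d-1}$, and let $x_d^\circ$ be the same expression with $\gamma$ in place of $\hat\gamma$.

Completing squares shows that the policy's objective $V$ satisfies

$$V-\mathsf{OPT}=\sum_d\mathbf E\big[(x_d-x_d^\circ)^\top(P_w+\gamma)(x_d-x_d^\circ)\big].$$

We have $(P_w+\gamma)(x_d-x_d^\circ)=(\gamma-\hat\gamma)x_d$ and $|x_d|\le\kappa|x_{d-1}|$. The right side is therefore at most $\frac\varepsilon2\sum_d\mathbf E|x_{d-1}|^2\le\frac\varepsilon2V$. ∎

### 3.2. Lower bound

**Theorem 3.2.** *There are absolute constants $c,C>0$ with the following property. For $k\ge C$ and $\kappa\ge C\log^2k$, there are a depth $D=\mathcal O(\log k\log\kappa)$ and fixed functions $M_w$ as in (7) such that any classical algorithm estimating $\mathsf{OPT}$ within $\varepsilon$, with probability at least $2/3$ for every process, has expected cost at least*

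$$k^{\,c\log(\kappa/\log^2k)}\,\varepsilon^{-2}$$

*on some process.*

The algorithm may be biased and adaptive, and may use unlimited computation. For large $\kappa$ and $\kappa\le k\le2^{\kappa^{1/4}}$, the worst-case complexity of (7) is thus $k^{\Theta(\log\kappa)}\varepsilon^{-2}$.

These instances satisfy LPR($\kappa$) and, after rescaling, LBH($8\kappa^4$). The exponents in Theorems 2.2 and 2.4 are therefore optimal up to constants.

### 3.3. Quantum speedup

We use the access model of Sun et al. (2026). Each $y^{(d)}$ is stored in a finite register. The simulator is a unitary that, controlled on a history $v$, prepares

$$\sum_y\sqrt{\mathbf P[y^{(d)}=y\mid v]}\;|y\rangle|\text{garbage}_{v,y}\rangle.$$

Controlled calls and inverse calls are allowed.

**Theorem 3.3.** *For all $k$ and $D$, a quantum algorithm estimates $\mathsf{OPT}$ within $\varepsilon$, with probability at least $2/3$, using $\mathcal O(\kappa^3\varepsilon^{-1}\log(\kappa/\varepsilon))$ simulator calls. Its gate count is polynomial in $k$, $D$, $\kappa$, $1/\varepsilon$, the register length, and the cost of computing $M_w$.*

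Taking $k=\kappa$, and then $\log k$ of order $\sqrt\kappa$, gives the following worst-case numbers of simulator calls.

| Variables per stage | Classical | Quantum |
|---|---|---|
| $k=\kappa$ | $\kappa^{\Theta(\log\kappa)}\varepsilon^{-2}$ | $\tilde{\mathcal O}(\kappa^3\varepsilon^{-1})$ |
| unrestricted | at least $2^{\Omega(\sqrt\kappa)}\varepsilon^{-2}$ | $\tilde{\mathcal O}(\kappa^3\varepsilon^{-1})$ |

## 4. Further discussions

Our results concern complexity. The constants in Algorithms 1 and 2 are far too large for direct use, and we report no experiments. Our assumptions are also stronger than those of Syed and Wang (2023): they hold uniformly over histories, and they exclude nonsmooth links such as the maximum.

Two questions remain open here. One is the best constant in the exponent of Theorem 2.2. The other is whether all LBH links admit a quantum algorithm polynomial in $n$ and $\kappa$. The proof of Theorem 3.3 uses the linear system behind the Riccati recursion and does not apply to general holomorphic links.

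## A. Auxiliary results

**Lemma A.1.** *If $\gamma\in\mathcal K$ and $X_1,X_2,X_3$ are independent with $\|X_i-\gamma\|_{L^2}\le\tau$, then $\|\mathsf{Sel}(X_1,X_2,X_3)-\gamma\|_{L^4}\le8\tau$.*

*Proof.* Let $e$ be the median of the errors $e_i=\|X_i-\gamma\|$. The closest pair is at distance at most $2e$ and contains a point with error at most $e$. The chosen point therefore has error at most $3e$. Moving to a nearest point of $\mathcal K$ at most doubles this. Finally, $\mathbf Ee^4\le\sum_{i<j}\mathbf E[e_i^2e_j^2]\le3\tau^4$, and $6\cdot3^{1/4}<8$. ∎

**Lemma A.2.** *Suppose all links are holomorphic on $\mathcal H$, with $\operatorname{Re}g_w\succeq\alpha I\succ0$ and $\|g_w\|\le\beta$. Then LBH($2\beta^2/\alpha^2$) holds in the variable $z$ defined by $Z=c(I+z)$, where $c=\beta^2/\alpha$.*

*Proof.* The change of variable commutes with expectation and maps $\mathcal B$ into $\mathcal H$. For a unit vector $x$,

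$$|(g_w(Z)/c-I)x|^2\le1-2\alpha/c+\beta^2/c^2=1-\alpha^2/\beta^2.\qquad∎$$

**Lemma A.3.** *If $F$ maps the unit disc holomorphically into $\mathcal H$, then*

$$\|F(\tau)\|\le\frac{8\|F(0)\|}{1-|\tau|^2},\qquad\|F'(0)\|\le4\|F(0)\|.$$

*Proof.* By the Herglotz representation, a scalar function with positive real part satisfies $|f(\tau)|\le|f(0)|\frac{1+|\tau|}{1-|\tau|}$ and $|f'(0)|\le2|f(0)|$. Apply this to $f=x^*Fx$, and use $\|A\|\le2\sup_{|x|=1}|x^*Ax|$. ∎

We also use three published results. Let $\mathsf R_\epsilon$ denote randomized query complexity with error $\epsilon$, and put $\mathsf R=\mathsf R_{1/3}$. For even $r$, let $\mathsf H$ be the orthogonal Walsh–Hadamard matrix of order $2^r$, and let $\mathbf u=2^{-r/2}(1,\dots,1)^\top$. For $f,h\in\{\pm1\}^{2^r}$, define

$$\mathsf{Forr}(f,h)=\mathbf u^\top\operatorname{diag}(h)\,\mathsf H\operatorname{diag}(f)\,\mathbf u.$$

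We regard $\mathsf{Forr}$ as a partial Boolean function, defined where this value is $\pm1$.

**Theorem A.4** (Girish and Servedio, 2025, Theorem 1.4). *$\mathsf R(\mathsf{Forr})=\tilde\Omega(2^{r/4})$.*

**Theorem A.5** (Gavinsky et al., 2018, Corollary 1). *For partial Boolean functions $F$ and $G$, their block composition satisfies $\mathsf R(F\circ G)=\Omega\big(\mathsf R_{4/9}(F)\sqrt{\mathsf R(G)}\big)$.*

Majority voting gives $\mathsf R_{4/9}(F)=\Omega(\mathsf R(F))$ for partial Boolean $F$.

A unitary $U$ *encodes* an operator $A$ if $A=\Pi'U\Pi$ for known projectors $\Pi$ and $\Pi'$.

**Theorem A.6** (Gilyén et al., 2019, Theorem 41). *Let $0<\epsilon\le\alpha\le1/2$, and suppose $U$ encodes $A$ with $\alpha I\preceq A\preceq I$. Then an operator within $\epsilon$ of $\frac\alpha2A^{-1}$ can be encoded with $\mathcal O(\alpha^{-1}\log(1/\epsilon))$ uses of $U$, $U^{-1}$, projector-controlled NOT gates and single-qubit gates.*

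## B. Proof of Theorem 2.1

**Number of particles.** By Lemma A.1, the point $a$ in a record satisfies $\|a-\gamma(w)\|_{L^4}\le8\delta$ given $w$. Along a random path from $v$, draw such a point independently at each $w_t$, and let $\hat J_t$ be the Jacobian of $g_{w_t}$ there.

By induction on $t$, a system started at $(v,\lambda)$ has on average $\mathbf E_v\|\lambda\hat J_1\cdots\hat J_t\|$ particles in generation $t$. Let $U$ be the sum of these numbers. It is finite because $D$ is finite. We use the identity

$$\hat J_1\cdots\hat J_t=J_1\cdots J_t+\sum_{i=1}^t\hat J_1\cdots\hat J_{i-1}(\hat J_i-J_i)J_{i+1}\cdots J_t.$$

For fixed $i$, sum over $t\ge i$ and apply (3) at $w_i$, conditionally on the first $i$ steps and their pilots. Given $w_i$ and the earlier pilots, $\mathbf E\|\hat J_i-J_i\|\le8N\delta$. Hence $U\le N+8N^2\delta U$, and so

$$U\le2N.\tag{8}$$

**Sums over records.** Suppose each particle computes a number $\xi$ from its record and fresh randomness, and that $\mathbf E|\xi|^2\le\tau^2$ for every particle $(v,\lambda)$. Let $S$ be the sum of $|\xi|$ over a system. By (8), $\mathbf ES\le2N\tau$.

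Condition on all the randomness of the first particle. It has at most $N$ offspring, and their sums $S_i$ are independent. The conditional second moment of $S$ is thus at most $(|\xi|+2N^2\tau)^2+\sum_i\mathbf ES_i^2$. The first term has expectation at most $9N^4\tau^2$. Iterating over generations and using (8) gives

$$\mathbf ES^2\le18N^5\tau^2.\tag{9}$$

We now prove three statements by backward induction on $v$: the output is unbiased, each coordinate has variance at most $\delta^2/N^2$, and the expected cost is at most

$$C_*=4N^2(m+1)(1+3C).$$

All three are trivial at complete histories. Assume them at all longer histories than $v$.

**Variance.** Condition on $w$ and write $\gamma=\gamma(w)$. By (2), Lemma A.1 and the inductive hypothesis, for all $j\ge0$,

$$\|z_j-\gamma\|_{L^2}\le\delta2^{-j/2},\qquad\|a_j-\gamma\|_{L^4}\le8\delta2^{-j/2}.$$

For $a\in\mathcal K$ and any $z$, Taylor's theorem gives

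$$\|L_w(a,z)-L_w(\gamma,z)\|\le\tfrac N2\|a-\gamma\|^2+N\|a-\gamma\|\,\|z-\gamma\|.$$

Apply this to both terms of $\Delta_j$. Since $z_j$ is independent of $a_j$ and $a_{j+1}$,

$$\|\Delta_j\|_{L^2}\le80N\delta^22^{-j},\qquad\mathbf E\|\Delta_\nu/p_\nu\|^2=\sum_j\frac{\mathbf E\|\Delta_j\|^2}{p_j}\le38400N^2\delta^4.\tag{10}$$

Also $\|L_w(a,0)\|\le2N^2$. Applying (9) to the two independent parts of Algorithm 1 yields

$$\operatorname{Var}(A_i+B_i)\le\frac{72N^9}m+\frac{18N^5\cdot38400N^2\delta^4}p\le\frac{\delta^2}{2N^2}+6\cdot10^7N^9\delta^4\le\frac{\delta^2}{N^2}.$$

**Unbiasedness.** The map $L_w(a,\cdot)$ is affine, and $z_j$ is unbiased. Given the record, therefore,

$$\mathbf E\Delta_j=\mathbf EL_w(a_{j+1},\gamma)-\mathbf EL_w(a_j,\gamma).$$

The series over $j$ converges absolutely by (10), and $\mathbf EL_w(a_j,\gamma)\to g_w(\gamma)$. So the conditional mean of $\Delta_\nu/p_\nu$ is $g_w(\gamma)-L_w(a,\gamma)$. Identity (4) now gives $\mathbf ER=\gamma(v)$. By (2), the rMSE is at most $n\delta/N\le\delta$.

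**Cost.** Apart from recursive calls, a particle costs at most $1+3C$ in expectation. By (8), these costs total at most $n(m+1)\cdot2N(1+3C)\le C_*/2$.

Computing $\Delta_j$ takes at most $10\cdot2^j$ recursive calls, so $\Delta_\nu$ takes at most 20 on average. The expected number of direct recursive calls is at most $n\cdot p\cdot2N\cdot20\le1/2$. Each has conditional expected cost at most $C_*$. The total is at most $C_*$, which completes the induction. ∎

## C. Proof of Theorem 2.2

Assume first that $D<\infty$.

**Stability.** We show that LBH($\kappa$) implies $N$-stability for every integer $N\ge\max(n,4\kappa^2)$, with $\mathcal K=(1-1/\kappa)\overline{\mathcal B}$. Cauchy's estimates give $\|g_w'\|\le\kappa$ and $\|g_w''\|\le4\kappa^2$ on $\mathcal K$.

For (3), fix $v$ and $\lambda$. At each incomplete descendant $u=w_t$ of $v$, including $v$ itself, choose measurably a vector $e(u)$ with $\|e(u)\|\le1$ and

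$$\lambda J_1\cdots J_t\,e(u)=\|\lambda J_1\cdots J_t\|.$$

Consider the perturbed recursion

$$F_u(\tau)=\mathbf E_u[g_w(F_w(\tau))]+\tau e(u),$$

with $F_w=0$ at complete histories. For $|\tau|<1/\kappa$, backward induction shows that $F_u$ is holomorphic with values in $\mathcal B$. Also $F_u(0)=\gamma(u)$. Differentiating and applying Cauchy's estimate gives

$$\sum_{t\ge0}\mathbf E_v\|\lambda J_1\cdots J_t\|=\lambda F_v'(0)\le\kappa\|\lambda\|.$$

If $s\in\mathcal D_j$ with $j\le j_*$, then $|s|\le t_{j_*+1}\le1-\frac3{4\kappa}$. The links $g^s$ therefore satisfy LBH($2\kappa$), and they are stable with the $N$ and $\mathcal K$ of Algorithm 2.

We next prove, by induction on $j$, that $\mathsf{REACH}(j,s,v)$ is unbiased for $\gamma^s(v)$ with rMSE at most 1, for all $s\in\mathcal D_j$ and all $v$. Let $C_j$ be the supremum of its expected cost.

**Case 1: $j=-3$.** Here $\|g_w^s\|\le1/32$. We show by backward induction on $v$ that the output is unbiased and has norm at most $b=1/17$.

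If $\|R_i\|\le b$ for all $i$, the argument of $g_w^s$ has norm at most $1/2$. Since $\nu^\nu/\nu!\le e^\nu$ and $6eb<1$, the output has norm at most $\frac32(6eb)^\nu/32<b$.

Averaging over the $\zeta_i$ extracts the coefficient of $\zeta_1\cdots\zeta_\nu$. The result is

$$\frac{(g_w^s)^{(\nu)}(0)[R_1,\dots,R_\nu]}{\nu!\,p_\nu}.$$

This is multilinear in the independent $R_i$, so taking expectations replaces each by $\gamma^s(w)$. Averaging over $\nu$ then sums the Taylor series of $g_w^s$ at $\gamma^s(w)$. Thus the output is unbiased. Since $\mathbf E\nu=1/2$, we have $C_{-3}\le2$.

**Case 2: $j>-3$.** Put $t=t_{j-1}$ and $r=r_{j-1}$, and expand $\gamma^s(u)=\sum_ic_i(s-t)^i$. By (5) and Cauchy's estimate, $\|c_i\|\le(4r)^{-i}$ and $|s-t|\le2r$.

The inner estimator in (6) is unbiased given $\zeta$, and $\mathbf E[\gamma^{t+r\zeta}(u)(r\zeta)^{-i}]=c_i$. Hence

$$\mathbf EX=\sum_{i<q}c_i(s-t)^i,\qquad\|\mathbf EX-\gamma^s(u)\|\le2^{1-q}\le\delta/2.$$

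The inner estimator has $L^2$ norm at most 2, so $\|X\|_{L^2}\le2^{q+1}\le16/\delta$. By (2), the pilot has rMSE at most $\delta$. Theorem 2.1 now proves the claim for $j$, with

$$C_j\le N^{\mathcal O(1)}(1+C_{j-1}).$$

It follows that $C_{j_*}\le N^{\mathcal O(j_*+3)}=(n\kappa)^{\mathcal O(\log\kappa)}$.

**Infinite depth.** Truncate at depth $D$ by setting $g_D=0$. Suppose two truncations agree for $d$ depths below $v$. For small $s$, the links $g^s$ are $\mathcal O(|s|)$-Lipschitz on $\frac12\mathcal B$. The difference between the two functions $\gamma^s(v)$ therefore vanishes to order at least $d$ at $s=0$. It is bounded by 2 on the unit disc, so Schwarz's lemma bounds it by $2\rho^d$ at $s=\rho$. Thus the truncations converge.

The parameters of $\mathsf{REACH}$ do not depend on $D$. Run it on the infinite problem and on each truncation with the same randomness. The runs agree unless depth $D$ is reached. By the uniform cost bound and Markov's inequality, the probability of this tends to zero.

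The infinite run therefore terminates almost surely, and its output and cost are the limits of the truncated ones. The uniform $L^2$ bound gives convergence of the means. Fatou's lemma gives the other two claims. ∎

## D. Proof of Theorem 2.4

Let $\mathcal K=\{Z:\operatorname{Re}Z\succeq I/\kappa,\ \|Z\|\le\kappa\}$. We verify stability and then obtain a pilot from Theorem 2.2.

**Bounds on the links.** Suppose $\operatorname{Re}Z\succeq I/(2\kappa)$ and $\|Z\|\le2\kappa$. The Cayley transform $Y=(Z-I)(Z+I)^{-1}$ satisfies

$$I-Y^*Y=4(Z^*+I)^{-1}(\operatorname{Re}Z)(Z+I)^{-1}\succeq\frac2{9\kappa^3}I.$$

If $Y\ne0$, put $Y_1=Y/\|Y\|$ and apply Lemma A.3 to $F(\tau)=g_w\big((I+\tau Y_1)(I-\tau Y_1)^{-1}\big)$ at $\tau=\|Y\|$. This gives $\|g_w(Z)\|\le36\kappa^4$, which also holds when $Y=0$.

By Cauchy's estimates, $g_w$, $g_w'$ and $g_w''$ are bounded by $\kappa^{\mathcal O(1)}$ on $\mathcal K'=\mathcal K+\frac1{4\kappa}\overline{\mathcal B}$.

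**Stability.** Fix $t$ and choose $e(w_t)$ as in Appendix C. For $|\tau|<1$, replace $\gamma(w_t)$ by $\gamma(w_t)+\tau e(w_t)/\kappa$ and run (1) back to $v$. All values stay in $\mathcal H$. Lemma A.3 bounds each integrand locally uniformly in $\tau$, so the expectations exist and are holomorphic.

The resulting function $F$ at $v$ has $\|F(0)\|\le\kappa$. By Lemma A.3,

$$\mathbf E_v\|\lambda J_1\cdots J_t\|=\kappa\,\lambda F'(0)\le4\kappa^2\|\lambda\|.$$

The sum (3) has at most $D+1$ nonzero terms. So the RNE is $N$-stable for some $N=(k\kappa D)^{\mathcal O(1)}$. We take $N\ge\kappa$ and large enough to bound $g_w$ and $g_w''$ on $\mathcal K'$.

**The pilot.** Put $\eta=\delta/(8N^3)$ and $\phi(Z)=\eta I+(Z^{-1}+\eta I)^{-1}$. On $\mathcal H$,

$$\operatorname{Re}\phi(Z)\succeq\eta I,\qquad\|\phi(Z)\|\le2/\eta,\qquad\|\phi(Z)-Z\|\le\eta(1+\|Z\|^2).$$

Let $\tilde\gamma$ be the RNE with links $\phi\circ g_w$. We claim that $\|\tilde\gamma(v)-\gamma(v)\|\le\delta/2$ for all $v$.

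Assume this at all longer histories. Their values $\tilde\gamma(w)$ lie in $\mathcal K'$, and

$$\phi(g_w(\tilde\gamma(w)))-g_w(\gamma(w))=g_w'(\gamma(w))\big(\tilde\gamma(w)-\gamma(w)\big)+\theta_w,\qquad\|\theta_w\|\le2N^2\eta+N\delta^2/8.$$

Unroll this identity and apply (3). We get $\|\tilde\gamma(v)-\gamma(v)\|\le2N^3\eta+N^2\delta^2/8\le\delta/2$, which proves the claim.

By Lemma A.2, the links $\phi\circ g_w$ satisfy LBH($8\eta^{-4}$) after an affine change of variable with scale $4\eta^{-3}$. Theorem 2.2 and (2) therefore estimate $\tilde\gamma(v)$ with rMSE $\delta/2$ at cost $N^{\mathcal O(\log N)}$. This is a pilot for $\gamma$ with rMSE at most $\delta$. Theorem 2.1 proves the first statement, and averaging proves the second. ∎

## E. Proof of Theorem 3.2

**A hard query problem.** Fix a large even $r$ and an integer $\ell\ge1$. Let $F_\ell$ be the $\ell$-fold composition of $\mathsf{Forr}$ with itself. Apply Theorems A.4 and A.5 to $F_\ell=F_{\ell-1}\circ\mathsf{Forr}$. Once $r$ exceeds an absolute constant, induction gives

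$$\mathsf R(F_\ell)\ge2^{r\ell/10}.\tag{11}$$

Place a valid input of $F_\ell$ on the leaves of a complete binary tree of height $\ell(r+1)$, with root $o$. Call a vertex *main* if its depth is divisible by $r+1$.

Each main vertex $u$ has a value $s_u=\pm1$. At a leaf this is the input bit. Otherwise it is $\mathsf{Forr}(f,h)$, where $f$ and $h$ list the values of the next main vertices below the two children $u0$ and $u1$.

**Linear equations on the tree.** Give each vertex $u$ two real vector variables $p_u$ and $q_u$. They have dimension 1 at main vertices, and dimension $2^{r+1-i}$ at distance $i\in\{1,\dots,r\}$ below a main vertex. The equations at $u$ are

$$\begin{array}{ll}
p_{u0}=\mathbf u\,p_u,\quad p_{u1}=\mathsf H\,q_{u0},\quad q_u=\mathbf u^\top q_{u1}&\text{if $u$ is main and not a leaf},\\[2pt]
(p_{u0},p_{u1})=p_u,\quad q_u=(q_{u0},q_{u1})&\text{if $u$ is not main},\\[2pt]
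q_u=s_up_u&\text{if $u$ is a leaf}.
\end{array}$$

By induction on the height, they force $q_u=s_up_u$ at every main vertex.

Assign time 0 to $p_o$. Assign the left side of each equation the time of its right side plus one. This is consistent because the two subtrees of a non-main vertex have the same shape.

The delay from $p_u$ to $q_u$ at a main vertex of height $j(r+1)$ satisfies $T_0=1$ and $T_j=2T_{j-1}+4r+3$. So $q_o$ has time

$$T=2^\ell(4r+4)-4r-3.$$

Let $\psi_t$ collect the variables of time $t$, so that $\psi_0=p_o$ and $\psi_T=q_o$. The equations read $\psi_{t+1}=A_t\psi_t$. Each variable occurs at most once on a left side and at most once on a right side. Hence $A_t$ is a direct sum of maps of norm at most one, and $\|A_t\|\le1$.

**A quadratic objective.** With $W=(T+2)^2$, define

$$\Phi(\psi)=1+2\sum_{t=0}^T|\psi_t|^2+W\Big[(p_o-1)^2+\sum_{t<T}|\psi_{t+1}-A_t\psi_t|^2+(q_o-1)^2\Big].$$

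Let $\psi^\circ$ solve the equations with $p_o=1$. Then $\psi^\circ_T=s_o=\pm1$, so every $\psi_t^\circ$ is a unit vector. Since $\|A_t\|\le1$, it follows that $A_t^\top\psi^\circ_{t+1}=\psi^\circ_t$.

Replacing each $\psi_t$ by its orthogonal projection $\alpha_t\psi_t^\circ$ therefore cannot increase $\Phi$. Consequently $\min\Phi=V_{s_o}$, where

$$V_s=\min_\alpha\Big\{1+2\sum_t\alpha_t^2+W\Big[(\alpha_0-1)^2+\sum_{t<T}(\alpha_{t+1}-\alpha_t)^2+(s\alpha_T-1)^2\Big]\Big\}.$$

In particular, the minimum depends on the input only through $s_o$.

Taking $\alpha_t=1$ gives $V_{+1}\le2T+3$. For $s=-1$, the $T+2$ numbers $1-\alpha_0$, $\alpha_t-\alpha_{t+1}$ and $\alpha_T+1$ sum to 2. By Cauchy–Schwarz, $V_{-1}\ge4W/(T+2)=4T+8$. Thus $V_{-1}-V_{+1}>1$.

**Realization as a program (7).** Suppose $k\ge2^{r+2}$. Take $D=\ell(r+1)+1$ and $x_{-1}=(1,0,\dots,0)$. The process follows a uniformly random path down the tree and is at a vertex $u$ of depth $d-1$ at stage $d\ge1$. At a leaf it also reveals the input bit.

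Identify the decisions with the variables by

$$x_0=(p_o,q_o),\qquad x_d=2^{(d-1)/2}(p_{u0},q_{u0},p_{u1},q_{u1})\quad(1\le d<D).$$

The remaining coordinates, and all of $x_D$, are dummies.

Every stage cost contains $|x_{d-1}|^2+|x_d|^2$. At stage 0, add $W[(p_o-\xi)^2+(q_o-\xi)^2]$, where $\xi$ is the first coordinate of $x_{-1}$. At stage $d\ge1$, add $W2^{d-1}$ times the sum of the squared residuals of the equations at $u$.

That sum is at most twice the squared norm of the variables involved. Hence each added term is a quadratic form bounded by $4W(|x_{d-1}|^2+|x_d|^2)$, and

$$I\preceq M_w\preceq(4W+1)I\preceq64\cdot4^\ell(r+1)^2I.\tag{12}$$

The functions $w\mapsto M_w$ do not depend on the input. The dummies vanish at the optimum, and the factor $2^{d-1}$ cancels the probability of reaching $u$. The expected objective is therefore $\Phi$, and $\mathsf{OPT}=V_{s_o}$.

**The factor $\varepsilon^{-2}$.** Now take sufficiently many such trees, each with a valid input, and let $y^{(0)}$ select one uniformly. If a fraction $\theta$ of their roots have value $+1$, then

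$$\mathsf{OPT}=\theta V_{+1}+(1-\theta)V_{-1}.$$

An estimate within $\varepsilon$ distinguishes $\theta\ge\frac12+\varepsilon$ from $\theta\le\frac12-\varepsilon$. With direct access to the root values, this gap-majority problem requires $\Omega(\varepsilon^{-2})$ queries, by the standard bound for testing a coin. By Theorem A.5 and (11), it requires $\Omega(\varepsilon^{-2}2^{r\ell/20})$ leaf queries.

A simulator call at any history can be answered with at most one leaf query. Stopping an algorithm at 20 times its worst-case expected cost raises its error probability to at most $1/3+1/20<4/9$. The lower bound therefore holds for expected cost, up to a constant factor.

Finally, let $r$ be the largest even integer with $2^{r+2}\le k$. Let $\ell$ be the largest integer with $64\cdot4^\ell(r+1)^2\le\kappa$, so that (12) gives $M_w\preceq\kappa I$. Then $2^r>k/16$. If $\kappa\ge2^{16}\log^2k$, then also $\ell\ge\frac14\log(\kappa/\log^2k)$. The theorem follows for a large enough $C$ and a small enough $c$. ∎

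## F. Proof of Theorem 3.3

**A linear system.** Use one register for each $y^{(d)}$ together with its garbage, and one register $\mathbb C^k$. Let $\mathcal V_d$ be the subspace in which the registers of depth greater than $d$ are blank. Applying the simulator to register $d$ is an isometry $S_d:\mathcal V_{d-1}\to\mathcal V_d$.

Matrix functions of the history act on these spaces by multiplication. For any such function $f$ of $y^{(0:d)}$,

$$S_d^*fS_d=\mathbf E[f\mid y^{(0:d-1)}].\tag{13}$$

With $\psi_{-1}=x_{-1}$, consider the form

$$\sum_{d=0}^D\big\langle(S_d\psi_{d-1},\psi_d),\,M(S_d\psi_{d-1},\psi_d)\big\rangle$$

on $\mathcal V=\bigoplus_{d=0}^D\mathcal V_d$. Minimize over $\psi_D,\psi_{D-1},\dots,\psi_0$ in turn. By (13), this reproduces the Riccati recursion, so the minimum is $\mathsf{OPT}$.

Define the contraction $S$ on $\mathcal V$ by $(S\psi)_0=0$ and $(S\psi)_d=S_d\psi_{d-1}$ for $d\ge1$. Put $E\psi=2^{-1/2}(S\psi,\psi)$. The quadratic part of the form is $G=2E^*ME$, and $I\preceq G\preceq2\kappa I$. Therefore

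$$\mathsf{OPT}=\langle\chi,Q\chi\rangle-\langle B\chi,G^{-1}B\chi\rangle,\qquad\chi=S_0x_{-1}\in\mathcal V_0.\tag{14}$$

**Implementation.** Represent the direct sum by a clock register. Membership in $\mathcal V$ can be tested without the simulator. The operator $E$ is encoded by a Hadamard gate, a controlled clock increment and one controlled simulator call.

The contractions $M/\kappa$, $Q/\kappa$ and $B/\kappa$ are encoded by known unitaries of dimension $\mathcal O(k)$, controlled on the history. Thus $G/(2\kappa)$ is encoded with $\mathcal O(1)$ simulator calls.

Theorem A.6 with $\alpha=1/(2\kappa)$ encodes $G^{-1}/2$ within $\varepsilon/(8\kappa^2)$, using $\mathcal O(\kappa\log(\kappa/\varepsilon))$ calls. Up to this error, the two terms of (14), divided by $\kappa$ and $2\kappa^2$ respectively, are amplitudes of explicit circuits.

The Hadamard test with amplitude estimation (Brassard et al., 2002) estimates the real part of an amplitude within $\epsilon$, with probability at least $9/10$, using the circuit $\mathcal O(1/\epsilon)$ times. Apply it to both terms with $\epsilon=\varepsilon/(8\kappa^2)$. With probability at least $4/5$, the total error in (14) is below $\varepsilon$. The number of simulator calls is $\mathcal O(\kappa^3\varepsilon^{-1}\log(\kappa/\varepsilon))$.

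All other operations are clock arithmetic, controlled swaps, tests for blank registers, and unitaries of dimension $\mathcal O(k)$ computed from $M_w$ or $x_{-1}$. Implementing them to inverse-polynomial precision keeps the success probability above $2/3$ and gives the stated gate count. ∎
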